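# Universality of GHZ shadows near the $(3/2)^k$ limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far classical shadows based on Bell and GHZ measurements can be improved when the task is to learn all Pauli operators on a given family of supports. Write the cost of a support of size $k$ as $(3/2)^kW$. We prove that any single-copy measurement on $N$ qubits can be replaced by GHZ measurements on the blocks of a random partition, with overhead at most $(2W)^{O(\log 2k)}$. The bound holds for all supports at once and does not depend on $N$. Hence GHZ shadows attain the scaling $(3/2+o(1))^k$ whenever some single-copy protocol, possibly adaptive and non-stabilizer, has overhead $2^{o(k/\log k)}$. For $N=O(k)$, this scaling is attainable exactly when the family has $2^{o(k)}$ supports. Some loss in the replacement is unavoidable: for a family of dilute $s$-point functions, a six-qubit code basis costs $27^s$, while every GHZ protocol costs at least $(45-o(1))^s$.

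## 1 Introduction

Classical shadows estimate many observables from one set of randomized measurements [1]. With single-qubit Pauli measurements, an operator of weight $k$ requires of order $3^k$ samples. Ippoliti [2] showed that this cost drops when the qubits are divided into blocks and each block is measured in an entangled basis. Bell pairs give $3^{k/2}$, and large GHZ blocks approach $(3/2)^k$. The gain applies to *compatible* operators, whose support is a union of blocks.

For one known support, the GHZ basis is optimal [2–4]. In applications, however, many supports overlap, and a partition with large blocks suits only a few of them. One may then hope to do much better with bases that have no block structure, such as code states or coherent superpositions of different partitions.

In this work we bound that improvement. Every single-copy measurement that comes close to $(3/2)^k$ on a family of supports yields a random partition that also comes close. The optimal overhead is therefore determined by a classical partition problem, up to a factor $O(\log k)$ in its logarithm. We also bound the number of supports that can be cheap at once, and give an example in which GHZ blocks are exponentially worse than another basis.

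### 1.1 Review

Any measurement on $N$ qubits can be refined to rank-one effects $2^Nw_x|\psi_x\rangle\langle\psi_x|$, with $\sum_xw_x=1$. It thus defines an *ensemble*, by which we mean a probability distribution over pure states. For a Pauli operator $P$, let $\lambda_P=\mathbb E_\psi\langle\psi|P|\psi\rangle^2$.

If the measurement is preceded by independent random single-qubit Clifford gates ("local scrambling"), then $\lambda_P$ depends only on the support of $P$, and the squared shadow norm is $\|P\|_{\rm sh}^2=1/\lambda_P$ [5]. A set $\mathcal P$ of operators is learned to accuracy $\epsilon$ from $O(\epsilon^{-2}\log(2|\mathcal P|)\max_P\|P\|_{\rm sh}^2)$ samples [1].

For a nonempty set $A$ of $k$ qubits, define

$$
f_A(\psi)=2^{-k}\sum_{\operatorname{supp}P=A}\langle\psi|P|\psi\rangle^2,\qquad W(A)=\frac1{\mathbb E_\psi f_A(\psi)} .\tag{1}
$$

The quantity $f_A$ is at most the purity of $A$, so $f_A\le1$. The average of $\lambda_P$ over the $3^k$ operators with support $A$ is $(2/3)^k/W(A)$. For a locally scrambled measurement this gives

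$$
\|P\|_{\rm sh}^2=(3/2)^k\,W(A).\tag{2}
$$

We call $W(A)$ the *overhead* of $A$. Throughout, $\log$ has base 2 and implicit constants are absolute.

## 2 GHZ shadows on random partitions

### 2.1 Protocol

A *GHZ protocol* is specified by a random partition $\Pi$ of the qubits. Blocks may have any size and shape. Each shot consists of three steps:

1. Draw $\Pi$.
2. Scramble the state locally.
3. Measure each block in its GHZ basis.

Blocks of one and two qubits give Pauli and Bell measurements.

For a GHZ state on a block $B$, the number of stabilizers with support exactly $\Lambda\subseteq B$ is

$$
\mathbf 1[\,|\Lambda|\text{ even}\,]+2^{|B|-1}\,\mathbf 1[\Lambda=B].\tag{3}
$$

In particular $f_B\ge1/2$. Let $b_\Pi(A)$ be the number of blocks whose union is $A$, with $b_\Pi(A)=\infty$ if $A$ is not a union of blocks. Since $f$ is multiplicative over tensor factors, the overhead of the protocol satisfies

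$$
W_\Pi(A)\le K_\Pi(A):=\frac1{\mathbb E\,2^{-b_\Pi(A)}} .\tag{4}
$$

The quantity $K_\Pi$ is purely combinatorial.

### 2.2 Sample complexity

Our main result is a converse to Eq. (4).

**Theorem 1.** There is an absolute constant $C$ with the following property. For every ensemble on $N$ qubits there is a random partition $\Pi$ such that every nonempty $A$ with $W(A)<\infty$ satisfies

$$
\log K_\Pi(A)\le C\,\ell\,\min\{\log 2k,\ \log(2+N/\ell)\},\qquad k=|A|,\quad \ell=\log 2W(A).\tag{5}
$$

In particular, $W_\Pi(A)\le(2W(A))^{C\log 2k}$.

The partition into single qubits already has $\log K_\Pi(A)=k$. The theorem is therefore informative when $\ell$ is small compared with $k/\log k$, or when $N=O(k)$ and $\ell$ is small compared with $k$. The second bound in Eq. (5) comes with a counting statement.

**Theorem 2.** For every ensemble on $N$ qubits and every $\ell\ge1$, at most $2^\ell(12eN/m)^m$ sets $A$ satisfy $\log2W(A)\le\ell$, where $m=\min\{N,\lfloor6\ell\rfloor\}$.

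The exponent here is optimal up to a constant factor, even for supports larger than $N/2$. Take $N$ even, with one block of $N/2$ qubits and $N/2$ singletons. For $1\le i\le N/4$, the large block together with any $i$ singletons has $\log 2W\le i+2$, and there are $\binom{N/2}{i}$ such sets.

Both theorems extend to adaptive protocols through a standard likelihood-ratio argument [6,7].

**Corollary 3.** Let $\mathcal A$ be a family of $k$-element sets and let $0<\epsilon\le1/6$. Suppose a protocol measures $\mathcal N$ copies one at a time, adaptively and without quantum memory. Suppose that, for every state and each Pauli operator with support in $\mathcal A$, its record yields an estimate within $\epsilon$ with probability at least $2/3$. Then some ensemble has

$$
W(A)\le w:=41\,\mathcal N\epsilon^2(2/3)^k\qquad\text{for all }A\in\mathcal A .
$$

Consequently a GHZ protocol has $\|P\|^2_{\rm sh}\le(3/2)^k(2w)^{C\log2k}$ for all these operators.

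*Proof.* Refine all measurements to rank one. Run the protocol on $I/2^N$, and let $\psi$ be the outcome at a uniformly random step. This defines the ensemble.

Changing the input to $(I+3\epsilon P)/2^N$ multiplies the conditional probability of each outcome by $1+y$, where $y=3\epsilon\langle\psi|P|\psi\rangle$. Under the first input $y$ has conditional mean zero. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the relative entropy between the two records is at most $9\epsilon^2\mathcal N\lambda_P$.

The two records have total variation distance at least $1/3$, so Pinsker's inequality bounds the relative entropy below by $2/9$. Thus $1/\lambda_P\le41\mathcal N\epsilon^2$. Average $\lambda_P$ over each support and apply Theorem 1. ∎

### 2.3 Some use cases

**Extensive operators.** Fix $\epsilon\le1/6$ and let $N=O(k)$. A family $\mathcal A$ of $k$-element supports can be learned from $(3/2+o(1))^k$ single-copy measurements if and only if $|\mathcal A|=2^{o(k)}$. Necessity follows from Corollary 3 and Theorem 2. For sufficiency, make a uniformly random member of $\mathcal A$ into a block, which gives $K_\Pi\le2|\mathcal A|$.

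**Regions of unknown shape.** On a sufficiently large square lattice, consider all regions of $k$ sites enclosed by a loop of length at most $10\sqrt k$. The best worst-case overhead over all single-copy measurements obeys

$$
\Omega(\sqrt k/\log k)\le\log W\le O(\sqrt k).
$$

For the upper bound, guess one of the $2^{O(\sqrt k)}$ shapes and repeat it periodically with a random offset. For the lower bound, note that $2^{\Omega(\sqrt k)}$ such regions fit in one box of $O(k)$ sites: attach a half-filled row, in any pattern, to a nearly square region. Replace $\psi$ by an eigenvector of its reduced state on the box, drawn according to the eigenvalues. By convexity this does not decrease $\mathbb Ef_A$ for $A$ in the box. Now apply Theorem 2.

**Lower bounds in large systems.** Suppose a random $k$-element set $A$ satisfies $\mathbb E_A2^{-b_\pi(A)}\le2^{-h}$ for every fixed partition $\pi$. By Theorem 1, every ensemble then has $\log2W(A)\ge h/(C\log2k)$ for some possible value of $A$. A bound on partitions thus gives a bound on all single-copy measurements, for any $N$.

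## 3 Counting the cheap supports

Measuring one qubit of a GHZ state in the $Z$ basis gives two branches, in which the remaining qubits of the block point in opposite directions. We show that every set with large $f_A$ can be recognized in a similar way from a few qubits.

### 3.1 Anchors

Let $\Omega$ be the set of six single-qubit Pauli eigenstates, and let $\bar a$ be the state orthogonal to $a\in\Omega$. For an operator $G$ on a set of qubits containing $\Lambda$, define the seminorm

$$
\|G\|_\Lambda^2=2^{-|\Lambda|}\sum_{\operatorname{supp}P=\Lambda}|\operatorname{Tr}PG|^2 .
$$

For $j\in\Lambda$ we have

$$
\|G\|_\Lambda^2=\frac12\sum_{a\in\Omega}\big\|\langle a|G|\bar a\rangle_j\big\|^2_{\Lambda\setminus j}.\tag{6}
$$

To see this, expand $G=\frac12\sum_\mu\sigma_j^\mu\otimes G_\mu$. The left side is $\frac12\sum_{\mu=x,y,z}\|G_\mu\|^2_{\Lambda\setminus j}$. The two $Z$ eigenstates give the operators $(G_x\mp iG_y)/2$, whose squared seminorms add to $\frac12(\|G_x\|^2+\|G_y\|^2)$. Summing over the three axes gives Eq. (6).

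Fix a set $A$ and a density matrix $\rho$. An *anchor* $\alpha$ of length $m$ is an ordered list $L=(i_1,\dots,i_m)$ of distinct sites, together with states $a_1,\dots,a_m\in\Omega$. It defines two product states on $L$:

- $\alpha^+$ has $a_r$ at site $i_r$;
- $\alpha^-$ has $\bar a_r$ at site $i_r$ if $i_r\in A$, and $a_r$ otherwise.

Put

$$
q^\pm=\operatorname{Tr}\langle\alpha^\pm|\rho|\alpha^\pm\rangle,\qquad D(\alpha)=\sqrt{q^+q^-},\qquad F(\alpha)=\big\|\langle\alpha^+|\rho|\alpha^-\rangle\big\|_{A\setminus L}.
$$

The seminorm is at most the Hilbert–Schmidt norm of a partial trace, and hence at most the trace norm. Writing $\rho=\sqrt\rho\sqrt\rho$ and using Cauchy–Schwarz, we get

$$
F(\alpha)\le D(\alpha)\le1.\tag{7}
$$

For $\rho=|\psi\rangle\langle\psi|$, the empty anchor has $F^2=f_A(\psi)$ and $D=1$.

When $D(\alpha)>0$, a site $j\notin L$ has Bloch vectors $\mathbf v_j^\pm$ in the two states $\langle\alpha^\pm|\rho|\alpha^\pm\rangle/q^\pm$. We say that $\alpha$ *splits* $j$ if $\mathbf v_j^+\cdot\mathbf v_j^-\le-1/2$. In that case $|\mathbf v_j^+-\mathbf v_j^-|^2\ge-4\,\mathbf v_j^+\cdot\mathbf v_j^-\ge2$, so

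$$
\|\mathbf v_j^+-\mathbf v_j^-\|_\infty\ge\sqrt{2/3}.\tag{8}
$$

**Lemma 4.** Let $D(\alpha)>0$ and $j\notin L$. Write $\alpha a$ for the anchor extended by the site $j$ and the state $a$.

(i) If $j\in A$ is not split, then

$$
F(\alpha)^2=\tfrac12\sum_aF(\alpha a)^2,\qquad \tfrac12\sum_aD(\alpha a)^2\le\tfrac78D(\alpha)^2 .
$$

(ii) If $j\notin A$ is split, then for some $a$,

$$
F(\alpha)\le F(\alpha a)+F(\alpha\bar a),\qquad D(\alpha a)+D(\alpha\bar a)\le\sqrt{7/8}\,D(\alpha).
$$

*Proof.* (i) The equality is Eq. (6). With $\mathbf a$ the Bloch vector of $a$,

$$
\frac12\sum_a\frac{D(\alpha a)^2}{D(\alpha)^2}=\frac18\sum_a(1+\mathbf a\cdot\mathbf v_j^+)(1-\mathbf a\cdot\mathbf v_j^-)=\frac{3-\mathbf v_j^+\cdot\mathbf v_j^-}4\le\frac78 .
$$

(ii) The seminorm defining $F$ is unchanged by tracing out $j$, so the first bound is the triangle inequality. By Eq. (8), some Pauli measurement of $j$ has outcome distributions $u^\pm$ at total variation distance at least $1/\sqrt6$ in the two branches. Their overlap $\sum\sqrt{u^+u^-}$ is then at most $\sqrt{1-1/6}<\sqrt{7/8}$, which is the second bound. ∎

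### 3.2 Proof of Theorem 2

Let $\rho=|\psi\rangle\langle\psi|$ with $f_A(\psi)\ge2^{-\ell}$, and start from the empty anchor. Whenever a site of type (i) or (ii) exists, Lemma 4 gives an extension that multiplies $F^2/D^2$ by at least $8/7$. (Extensions with $D=0$ also have $F=0$ and can be ignored.) By Eq. (7), the process stops after at most $\ell/\log(8/7)\le6\ell$ steps.

When it stops, $A\setminus L$ is exactly the set of split sites. Given $\psi$, the set $A$ is therefore determined by a *description*: at most $m=\min\{N,\lfloor6\ell\rfloor\}$ sites, a state in $\Omega$ for each, and a bit for each saying whether it lies in $A$. The number of descriptions is at most

$$
\sum_{i\le m}\binom Ni12^i\le(12eN/m)^m .
$$

For an ensemble, $\log 2W(A)\le\ell$ means $\mathbb Ef_A\ge2\cdot2^{-\ell}$. Since $f_A\le1$, this implies

$$
\Pr_\psi[f_A(\psi)\ge2^{-\ell}]\ge2^{-\ell}.\tag{9}
$$

Summing Eq. (9) over $A$ proves Theorem 2. ∎

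The same argument supplies a partition $\Pi'$. Draw $\psi$, draw $m\in\{1,\dots,N\}$ with probability at least $2^{-m}$, and draw a uniformly random description with at most $m$ sites. If it decodes to a nonempty set, make that set a block. All other qubits are singletons. With $\ell=\log2W(A)$ and $m$ as in Theorem 2, Eq. (9) gives $K_{\Pi'}(A)\le2^{\ell+1}(24eN/m)^m$. Hence

$$
\log K_{\Pi'}(A)=O\big(\ell\log(2+N/\ell)\big).\tag{10}
$$

## 4 Arbitrary system size

Guessing an anchor among all $N$ sites is too expensive when $N\gg k$. We instead mark sites everywhere at a small density and attach each qubit to a marked site that influences it. The difficulty is that arbitrarily many marks then lie outside $A$, and their combined influence must be controlled.

### 4.1 Construction

Fix $\psi$ and $k$. Let $Q(x)=3^{-N}|\langle x|\psi\rangle|^2$, for $x\in\Omega^N$, be the outcome distribution of random Pauli measurements on $\psi$. A *$p$-random set* contains each site independently with probability $p$. With $C_0$ a large absolute integer, set

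$$
\eta=\frac1{32k},\qquad\theta=\frac1{10^5k^3},\qquad T=C_0k^9,\qquad p=\frac1{4kT}.
$$

Let $J=O(\log2k)$ be the least integer with $(7/8)^J\,2k/p<1$. The partition $\Pi_k(\psi)$ is generated by the following classical procedure, which does not depend on $A$.

1. **Pin.** Choose $t$ uniformly from $\{0,\dots,T-1\}$, and let $R_0$ be the union of $t$ independent $2p$-random sets. Draw $X\sim Q$. Let $Q'$ be $Q$ conditioned on the values $X_{R_0}$.

2. **Label.** Make two independent passes. In each, draw $X\sim Q'$ and a $p$-random set $R$, and reveal $X_i$ for $i\in R$ in uniformly random order. Let $\pi_j(a)$ be the probability under $Q'$ that $X_j=a$, given the values revealed so far. The *leader* of $j$ is the first revealed site that changes some $\pi_j(a)$ by at least $\eta$, if there is one. Give $j$ the label $(1,i)$ if it has leader $i$ in the first pass. Otherwise give it $(2,i)$ if it has leader $i$ in the second pass.

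3. **Filter.** Draw $J$ independent Pauli operators with probabilities $2^{-N}\langle\psi|P|\psi\rangle^2$. Group the labelled sites that lie in all $J$ supports into blocks according to their labels. All other sites are singletons.

**Proposition 5.** Let $|A|=k$, $1\le\ell\le k$ and $f_A(\psi)\ge2^{-\ell}$. With probability at least $(2k)^{-O(\ell)}$, the set $A$ is a union of at most $46\ell$ blocks of $\Pi_k(\psi)$.

We analyze the three steps in turn, under the hypotheses of the proposition.

### 4.2 Pinning

From now on, anchors lie inside $A$. Suppose $Q$ has been conditioned on some values outside $A$. Write $\langle\cdot\rangle$ for the conditional expectation and $\rho$ for the corresponding post-measurement state on $A$. The quantities $F$ and $D$ refer to this $\rho$.

For an anchor of length $m$ and $0\le r\le k$, let $E_r^\pm$ be the event that $X$ agrees with $\alpha^\pm$ on the first $\min(r,m)$ anchor sites. Thus $\langle\mathbf 1[E_m^\pm]\rangle=3^{-m}q^\pm$. The *tests* of the anchor are the functions

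$$
\mathbf 1[E_r^\pm]\quad\text{and}\quad\mathbf 1[E_r^\pm]\,\big(1+\mathbf 1[X_j=a]\big),\qquad j\in A,\ a\in\Omega .
$$

Counted with multiplicity, there are $n=2(k+1)(6k+1)\le28k^2$ of them.

Now reveal $X$ on one more $2p$-random subset of $A^c$, and denote updated quantities by primes. For an anchor with $D>0$ and a test $g$, put $z_g=\langle g\rangle'/\langle g\rangle$, so that $\mathbb Ez_g=1$. We call the anchor *stable* if $\mathbb E|z_g-1|\le\theta$ for all its tests.

**Lemma 6.** With probability at least $(2k)^{-O(\ell)}$, the pinning step has $R_0\cap A=\emptyset$ and leaves a stable anchor that splits every site of $A\setminus L$, with $m\le23\ell$ and $D\ge2^{-23\ell}$.

*Proof.* Define

$$
H(\alpha)=\prod_g\langle g\rangle^{1/(2n)},\qquad Y(\alpha)=\frac{4^{-m}F(\alpha)^{40}}{D(\alpha)^{38}H(\alpha)},\qquad V=\max_\alpha Y(\alpha),
$$

with $Y=0$ when $D=0$. A test of sign $\pm$ has expectation at least $3^{-m}q^\pm$, so $H\ge(3^{-m}D)^{1/2}$. Together with Eq. (7), this gives

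$$
Y(\alpha)\le2^{-m}D(\alpha)\le1.\tag{11}
$$

Before any conditioning, the empty anchor has $H\le\sqrt2$. The initial value of $V$ therefore satisfies $V_0\ge2^{-21\ell}$.

*A maximizing anchor splits all of $A\setminus L$.* Suppose $Y(\alpha)>0$ and $j\in A\setminus L$ is not split. Write $Z=F^{40}/D^{38}$, so that $F^2=Z^{1/20}(D^2)^{19/20}$. Lemma 4(i) and concavity give

$$
Z(\alpha)^{1/20}\le\max_aZ(\alpha a)^{1/20}\cdot\frac12\sum_a\left(\frac{D(\alpha a)^2}{D(\alpha)^2}\right)^{19/20}\le\max_aZ(\alpha a)^{1/20}\cdot3^{1/20}\left(\frac78\right)^{19/20}.
$$

Some extension thus multiplies $Z$ by at least $(8/7)^{19}/3>4$. Extending an anchor can only decrease each test pointwise, so it does not increase $H$. Hence $Y(\alpha a)>Y(\alpha)$, and $\alpha$ is not a maximizer.

*Instability increases $Y$ on average.* Fix an anchor with $Y>0$ and reveal one more set. We have $\mathbb E\rho'=\rho$. Convexity gives $\mathbb EF'\ge F$, and Cauchy–Schwarz gives $\mathbb ED'\le D$. By the inequality of arithmetic and geometric means,

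$$
\mathbb EH'\le\frac Hn\sum_g\mathbb E\sqrt{z_g}\le H .
$$

Cauchy–Schwarz also gives $(\mathbb E|z_g-1|)^2\le8(1-\mathbb E\sqrt{z_g})$. For an unstable anchor, therefore, $\mathbb EH'\le(1-\gamma)H$ with $\gamma=\theta^2/(8n)$. Hölder's inequality now yields

$$
F\le\mathbb EF'\le(4^m\,\mathbb EY')^{1/40}\,(\mathbb ED')^{38/40}\,(\mathbb EH')^{1/40}.
$$

So $\mathbb EY'\ge Y$ always, and $\mathbb EY'\ge(1+\gamma)Y$ if the anchor is unstable.

*Some round is stable.* Let $V_t$ be the value of $V$ after revealing $t$ independent $2p$-random subsets of $A^c$. Fix a rule for choosing a maximizer. Let $\mathcal B_t$ be the event that $V_t>0$ and the chosen maximizer is unstable. We have shown that

$$
\mathbb EV_{t+1}\ge\mathbb EV_t+\gamma\,\mathbb E[V_t\mathbf 1_{\mathcal B_t}].
$$

If the last expectation were at least $\mathbb EV_t/2$ for every $t<T$, we would get $\mathbb EV_T\ge(1+\gamma/2)^T2^{-21k}$. Since $\gamma=\Omega(k^{-8})$, this exceeds 1 for large $C_0$, contradicting Eq. (11).

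Hence some $t<T$ has $\mathbb E[V_t\mathbf 1_{\mathcal B_t^c}]\ge\mathbb EV_t/2\ge V_0/2$. As $V_t\le1$, with probability at least $V_0/4$ the maximizer is stable and $V_t\ge V_0/4\ge2^{-23\ell}$. Equation (11) then gives the bounds on $m$ and $D$.

The pinning step chooses this $t$ with probability $1/T$. Its sets all avoid $A$ with probability at least $1-2pkT=1/2$, and conditioned on this they are independent $2p$-random subsets of $A^c$. The total probability is at least $V_0/(8T)$. ∎

### 4.3 Labelling

Fix $Q'$ and an anchor as in Lemma 6.

**Lemma 7.** For either sign $\pm$, a pass has all of the following properties with probability at least $(2k)^{-O(\ell)}$.

(a) If a site of $A$ has a leader, that leader is in $L$.

(b) A site $j\in A$ has a leader whenever $|Q'(X_j=a\mid E_m^\pm)-Q'(X_j=a)|\ge1/16$ for some $a$.

(c) At most $k/p$ sites outside $A$ have a leader in $L$.

*Proof.* We drop the sign from $E_r^\pm$. Consider the event that $R\cap A=L$, that these sites appear in the anchor's order, and that $E_m$ holds. Since $q^\pm\ge D^2$, its probability is at least

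$$
\frac{p^m(1-p)^k}{m!}\,3^{-m}D^2\ge(2k)^{-O(\ell)} .
$$

It suffices to show that (a)–(c) hold with conditional probability at least $1/2$.

Keep the conditions on $R$ and its order, which are independent of $X$. Let $\tilde R$ be an auxiliary independent $p$-random subset of $A^c$. Enlarge $(R\setminus A)\cup\tilde R$ to a $2p$-random subset $R'$ of $A^c$, still independently of $X$. Let $\mathbb P_r$ be the joint law of these sets, the order and $X_{R'}$, when $X\sim Q'(\,\cdot\mid E_r)$.

By Bayes' rule, the density of $\mathbb P_r$ with respect to $\mathbb P_0$ is $z_g$ for $g=\mathbf 1[E_r]$. Stability therefore gives

$$
d_{\rm TV}(\mathbb P_r,\mathbb P_{r'})\le\theta\qquad(0\le r,r'\le m).\tag{12}
$$

*Properties (a) and (b).* Put $\kappa=1/(400k)$. For a test $g$, consider its conditional expectation given an initial segment of the values on $R\setminus A$, divided by $\langle g\rangle$. Under $\mathbb P_0$ these ratios form a martingale of conditional expectations of $z_g$. By Doob's inequality, the martingale leaves $[1-\kappa,1+\kappa]$ with probability at most $\theta/\kappa$. By Eq. (12), all $n$ martingales stay in this interval except with $\mathbb P_m$-probability at most $n\theta/\kappa+\theta$.

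Assume that they do, and let $j\in A$. At any time when exactly $r$ anchor sites have been revealed, $1+\pi_j(a)$ is the ratio of the conditional expectations of the tests $\mathbf 1[E_r](1+\mathbf 1[X_j=a])$ and $\mathbf 1[E_r]$, given the outside values so far. Hence

$$
|\pi_j(a)-Q'(X_j=a\mid E_r)|\le\frac{4\kappa}{1-\kappa}\le5\kappa .
$$

An outside site thus changes $\pi_j(a)$ by at most $10\kappa<\eta$, which proves (a). Under the hypothesis of (b), some step from $r-1$ to $r$ changes $Q'(X_j=a\mid E_r)$ by at least $1/(16k)$. Revealing $i_r$ then changes $\pi_j(a)$ by at least $1/(16k)-10\kappa>\eta$, which proves (b).

*Property (c).* For $1\le r\le m$, let $\mathcal D_r$ consist of $R$, its order, and the outside values revealed before $i_r$. Let $U_r$ be the set of $j\notin A$ such that

$$
|\Pr(X_j=a\mid\mathcal D_r,E_r)-\Pr(X_j=a\mid\mathcal D_r,E_{r-1})|\ge\eta\quad\text{for some }a .
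$$

We set $U_r=\emptyset$ if $\mathcal D_r$ is impossible under $\mathbb P_r$. The set $U_r$ is determined by $\mathcal D_r$ and contains every outside site with leader $i_r$.

Let $\xi=(j_*,X_{j_*})$, where $j_*$ is the least element of $U_r\cap\tilde R$. Let $\xi$ be blank if this intersection is empty. Given $\mathcal D_r$, the choice of $j_*$ is independent of $X$. If $|U_r|>1/p$, then $j_*$ exists with probability greater than $1/2$. In that case the conditional laws of $\xi$ under $\mathbb P_r$ and $\mathbb P_{r-1}$ are at total variation distance at least $\eta/2$.

The average distance between conditional laws is at most twice the distance between joint laws. Equation (12) therefore gives $\mathbb P_r(|U_r|>1/p)\le4\theta/\eta$, and then

$$
\mathbb P_m(|U_r|>1/p)\le4\theta/\eta+\theta .
$$

If none of these $m\le k$ events occurs, (c) holds.

The total conditional failure probability is at most

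$$
n\theta/\kappa+\theta+k(4\theta/\eta+\theta)\le11330\,k^3\theta<1/2 .\qquad∎
$$

### 4.4 Filtering

**Lemma 8.** Let $S$ be the support of a Pauli operator drawn with probability $2^{-N}\langle\psi|P|\psi\rangle^2$. For every $U\subseteq A^c$,

$$
\Pr\big[A\subseteq S,\ |U\cap S|\le\tfrac78|U|\big]\ge8^{-\ell-2}.
$$

*Proof.* For $u\in\Omega^A$, let $G_u=\langle u|\psi\rangle\langle\psi|\bar u\rangle$. This is an operator on $A^c$ of rank at most one. Let $B\subseteq A^c$. Apply Eq. (6) at every site of $A$, and Parseval's identity on the sites outside $A\cup B$. This gives

$$
f_A(\psi)=2^{-k}\sum_u|\operatorname{Tr}G_u|^2,\qquad\Pr[A\subseteq S,\ B\cap S=\emptyset]=2^{-k-|B|}\sum_u\|\operatorname{Tr}_BG_u\|_2^2 .
$$

The operator $\operatorname{Tr}_BG_u$ has rank at most $2^{|B|}$, so $|\operatorname{Tr}G_u|^2\le2^{|B|}\|\operatorname{Tr}_BG_u\|_2^2$. Hence

$$
\Pr[A\subseteq S,\ B\cap S=\emptyset]\ge4^{-|B|}f_A(\psi).\tag{13}
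$$

Taking $B=\emptyset$ settles the case $U=\emptyset$. Otherwise put $y=|U\setminus S|/|U|$ and $h=\lceil\ell\rceil+1$. Let $B$ be the set of $h$ independent uniform samples from $U$. Equation (13) gives

$$
\mathbb E\big[\mathbf 1[A\subseteq S]\,y^h\big]\ge4^{-h}2^{-\ell}\ge2\cdot8^{-h}.
$$

Outcomes with $y<1/8$ contribute at most $8^{-h}$. Therefore $\Pr[A\subseteq S,\ y\ge1/8]\ge8^{-h}\ge8^{-\ell-2}$. ∎

### 4.5 Proof of the main theorem

*Proof of Proposition 5.* Suppose that pinning succeeds as in Lemma 6, and that the two passes satisfy Lemma 7 with signs $+$ and $-$ respectively. This has probability at least $(2k)^{-O(\ell)}$.

For every $j\in A$, there is an $a$ for which $Q'(X_j=a\mid E_m^+)$ and $Q'(X_j=a\mid E_m^-)$ differ by at least $1/8$. For $j\in L$ the difference is 1. For a split site the probabilities are $(1+\mathbf a\cdot\mathbf v_j^\pm)/6$, and Eq. (8) applies. So $j$ meets the hypothesis of Lemma 7(b) in at least one pass. By (a), every site of $A$ has a label in $\{1,2\}\times L$.

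By (c), at most $2k/p$ outside sites have such labels. Apply Lemma 8 to each of the $J$ filters in turn, with $U$ the set of these outside sites that have survived so far. With probability at least $8^{-(\ell+2)J}\ge(2k)^{-O(\ell)}$, all of $A$ survives and none of these outside sites does. Then $A$ is a union of at most $2m\le46\ell$ blocks. ∎

*Proof of Theorem 1.* Let $\Pi$ be one of the following, each with probability $1/3$:

- the partition into singletons;
- the partition $\Pi'$ of Sec. 3.2;
- the partition $\Pi_{k'}(\psi)$, where $\psi$ is drawn from the ensemble and $k'\ge1$ has probability $1/(k'(k'+1))$.

The second bound in Eq. (5) follows from Eq. (10). For the first, let $\ell=\log2W(A)\ge1$. If $\ell>k$, the singletons give $K_\Pi(A)\le3\cdot2^\ell$. If $\ell\le k$, Eq. (9) and Proposition 5 give

$$
\frac1{K_\Pi(A)}\ge\frac{2^{-\ell}}{3k(k+1)}\,(2k)^{-O(\ell)}\,2^{-46\ell}\ge(2k)^{-O(\ell)} .\qquad∎
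$$

## 5 Beyond GHZ measurements

The replacement in Theorem 1 cannot be made lossless. Divide $N=6M$ qubits into clusters of six. Let $\mathcal A_s$ consist of the sets formed by choosing $s$ clusters and four qubits in each. These are the supports of $s$-point functions of four-body operators, with $k=4s$.

**Theorem 9.** A product of six-qubit stabilizer measurements has $\|P\|^2_{\rm sh}=27^s$ for every $P$ with support in $\mathcal A_s$. If $M\ge2s$, every GHZ protocol has

$$
\|P\|^2_{\rm sh}\ge\left(\frac{45}{1+O(s/M)}\right)^s
$$

for some such $P$.

*Proof.* Measure each cluster in the locally scrambled stabilizer basis of the $[[6,0,4]]$ hexacode [8]. All marginals of a basis state on at most three qubits are maximally mixed. A four-qubit marginal has the purity of its complement, namely $1/4=(1+3)/16$. So three of the 81 Pauli operators with that support are stabilizers, up to sign. This gives $\lambda_P=27^{-s}$.

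For the lower bound, fix a partition, and let $\nu(A)$ be the number of GHZ stabilizers with support $A$. It is the product of the factors in Eq. (3) over all blocks. We bound its mean for uniformly random $A\in\mathcal A_s$. Call a block *crossing* if it meets more than one cluster.

Consider first the blocks inside one cluster. Treat sites of crossing blocks as singletons, which contribute a factor 1. Summing the product of the factors over the 15 four-qubit subsets gives the following values.

| Block sizes | 6 | 5,1 | 4,2 | 4,1,1 | 3,3 | 3,2,1 | 3,1,1,1 | 2,2,2 | 2,2,1,1 | 2,1,1,1,1 | 1,1,1,1,1,1 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Sum | 15 | 5 | 27 | 15 | 9 | 13 | 21 | 27 | 15 | 19 | 15 |

Given the chosen clusters, the non-crossing blocks thus contribute at most $(27/15)^s=(9/5)^s$ on average.

Next, for each crossing block, join the clusters that it meets by a path. The resulting graph has degree at most 12. Let $y$ be the number of chosen clusters with a chosen neighbor. A crossing block $B$ contributes at most $2^{|B|}$ if $B\subseteq A$, and at most 1 otherwise. So all crossing blocks together contribute at most $16^y$.

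Choose the clusters one at a time. Each is adjacent to an earlier one with conditional probability at most $12s/(M-s)$, and $y$ is at most 13 times the number of such steps. Therefore

$$
\mathbb E_A\,\nu(A)\le\left(\frac95\right)^s\left(1+16^{13}\frac{12s}{M-s}\right)^s .
$$

The same bound holds after averaging over partitions. Since $\lambda_P=81^{-s}\,\mathbb E_\Pi\nu(A)$ for $P$ with support $A$, the claim follows. ∎

As $M/s\to\infty$, the hexacode overhead is $(16/3)^s$ and the GHZ overhead is at least $(80/9-o(1))^s$. The exponent $C\log2k$ in Theorem 1 therefore cannot be replaced by any constant below $\log(80/9)/\log(16/3)\simeq1.305$.

## 6 Discussion

### 6.1 Summary

We have compared GHZ shadows on random partitions with all single-copy measurements, for the task of learning every Pauli operator on each support in a family. Close to the $(3/2)^k$ limit, the compatibility condition of Ref. [2] constrains every measurement, in the sense of Eq. (5). The results are collected below, with $\ell=\log2W$.

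| Setting | Result |
|---|---|
| Any family, any $N$ | A GHZ protocol has $\log W_\Pi=O(\ell\log2k)$ |
| $N=O(k)$ | Base $3/2+o(1)$ is attainable exactly for families of size $2^{o(k)}$ |
| Number of supports with overhead at most $W$ | At most $2^{O(\ell\log(2+N/\ell))}$ |
| The family $\mathcal A_s$, with $M/s\to\infty$ | Hexacode costs $27^s$; GHZ costs at least $(45-o(1))^s$ |

### 6.2 Connections with prior work

**Entangled measurement bases.** Ref. [2] introduced Bell and GHZ shadows, including the use of several partitions, and showed that GHZ is the best stabilizer basis for a single support. The bounds on full-body correlations in Refs. [3,4] extend that statement to all states. They concern one support at a time, whereas Theorems 1 and 2 constrain all supports jointly.

Faroß et al. [9] measure one random subset in a GHZ basis with fixed local axes, and bound the resulting shadow norms. Wu et al. [10] obtain the base $9/5$ with random local gates on both sides of an entangling unitary. Nie et al. [11] prove that base optimal for Clifford unitaries in this architecture.

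**Optimal single-copy protocols.** Chen, Gong and Ye [7] characterize the cost of any set of Pauli operators, up to logarithmic factors, by a minimax problem over measurements. Xu et al. [12] express it through the anticommutation graph. They show that Clifford measurements are optimal for a class of graphs that includes the perfect ones, and when only fixed blocks of at most two qubits are measured jointly. Theorem 1 gives an approximate answer in terms of partitions alone, with no condition on how the supports overlap.

**Proof methods.** The descriptions in Sec. 3 are a form of sample compression [13]. Conditioning on a random set of variables to suppress correlations is the pinning method of Refs. [14,15], used for quantum states by Brandão and Harrow [16]. Our use of sparse random sets was also guided by the argument of Katz and Trevisan for locally decodable codes [17]. The potential $Y$ is needed here because the anchor is chosen adaptively and its branches can have exponentially small probability. The Pauli distribution in the filter is the one used for direct fidelity estimation [18]. The rank bound behind Eq. (13) is familiar from the distillability of Werner states [19].

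### 6.3 Future directions

We do not know whether the factor $\log 2k$ in Theorem 1 is necessary. Our example forces only a constant power, so the GHZ overhead may always be polynomial in the optimal one. A weaker open question is whether overhead $2^{o(k)}$ for some measurement implies overhead $2^{o(k)}$ for a GHZ protocol at every system size. We have proved this for $N=O(k)$, and for arbitrary $N$ when the original overhead is $2^{o(k/\log k)}$.

Our construction also makes no claim of classical efficiency or geometric locality. It uses conditional outcome probabilities of the original basis states, and its blocks need not be connected. Finding good partitions directly from a list of supports, within the connectivity of a given device, remains open.

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

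[2] M. Ippoliti, Classical shadows based on locally-entangled measurements, Quantum **8**, 1293 (2024); arXiv:2305.10723.

[3] M. C. Tran, B. Dakić, W. Laskowski and T. Paterek, Correlations between outcomes of random measurements, Phys. Rev. A **94**, 042302 (2016).

[4] C. Eltschka and J. Siewert, Maximum $N$-body correlations do not in general imply genuine multipartite entanglement, Quantum **4**, 229 (2020).

[5] K. Bu, D. E. Koh, R. J. Garcia and A. Jaffe, Classical shadows with Pauli-invariant unitary ensembles, npj Quantum Inf. **10**, 6 (2024).

[6] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021.

[7] S. Chen, W. Gong and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.

[8] A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, Quantum error correction via codes over GF(4), IEEE Trans. Inf. Theory **44**, 1369 (1998).

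[9] N. Faroß, M. Wanner, P. P. Nath, A. Gaikwad, A. Frisk Kockum and D. Dubhashi, Classical shadows with selective GHZ measurements, arXiv:2609.40095.

[10] Y. Wu, C. Wang, J. Yao, H. Zhai, Y.-Z. You and P. Zhang, Contractive unitary and classical shadow tomography, arXiv:2412.01850.

[11] X. Nie, T. Zhang, Y. Wu and L. Chen, Exact Clifford optimality for two-sided locally randomized classical shadows, arXiv:2610.04621.

[12] Z.-P. Xu, Q. Ye, J. Wang, G. Koßmann, A. Winter and R. Schwonnek, Optimal strategies for shadow tomography with limited resources, arXiv:2608.08429.

[13] N. Littlestone and M. K. Warmuth, Relating data compression and learnability, technical report (1986).

[14] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19**, 385 (2008).

[15] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA 2012.

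[16] F. G. S. L. Brandão and A. W. Harrow, Product-state approximations to quantum states, Commun. Math. Phys. **342**, 47 (2016).

[17] J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, STOC 2000.

[18] S. T. Flammia and Y.-K. Liu, Direct fidelity estimation from few Pauli measurements, Phys. Rev. Lett. **106**, 230501 (2011).

[19] D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal and A. V. Thapliyal, Evidence for bound entangled states with negative partial transpose, Phys. Rev. A **61**, 062312 (2000).
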